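# Online Influence Maximization with Node-Level Feedback under Arbitrarily Correlated Out-Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

In online influence maximization with node-level feedback, a learner repeatedly seeds an unknown network and sees who is activated at each step, but not by whom. Known $\sqrt T$ guarantees against the best seed set that are polynomial in the network size rely on parametric diffusion models. We show that no parametric form is needed, provided that different senders act independently. Each of the $n$ nodes may activate a random set of nodes drawn from an arbitrary unknown distribution, so the model has exponentially many parameters. If single nodes may be seeded, our algorithm has regret $\widetilde O(n^3\sqrt T)$ against the exact optimum. It needs neither the graph nor a bound on the activation probabilities. The guarantee is statistical, and the algorithm takes exponential time.

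The result depends on the objective. If the number of active nodes is capped at $n-1$, edge-level feedback still gives regret $\mathrm{poly}(n)\cdot\widetilde O(\sqrt T)$. Node-level feedback, however, admits no bound $\mathrm{poly}(n)\,T^{2/3-c}$ with $c>0$ that holds for all seed budgets.

## 1 Introduction

Influence maximization asks for a small set of seeds from which a cascade reaches as many nodes as possible (Kempe, Kleinberg, and Tardos 2003). In *online influence maximization* (OIM) the law of the cascade is unknown. The learner chooses seeds in each of $T$ rounds and is compared with the best fixed seed set.

Most of the theory assumes *edge-level feedback*, which reveals the result of every activation attempt. In practice one usually has *node-level feedback*, which reveals only activation times. Li et al. (2020) obtained $\widetilde O(\sqrt T)$ regret from this weaker feedback under the linear threshold (LT) model. Zhang et al. (2022) did so under the independent cascade (IC) model, assuming that every node resists all its neighbors with probability at least $\gamma$. Both papers estimate one weight per edge by a regression at the receiving node.

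The IC model treats the attempts made by one node as independent. This is a strong assumption. A user either shares a post or does not, the followers who see it are those online at the same time, and a very infectious patient endangers all contacts at once.

Such correlations change the objective itself. Suppose a node reaches each of $d$ followers with probability $1/d$, and every follower surely activates a common hub. The hub is reached with probability $1$ if exactly one follower is reached each time. It is reached with probability $1/d$ if all or none are. So even exact edge probabilities do not determine the spread.

We consider the model in which the out-edges of each node have an *arbitrary* joint law and different nodes are independent. We call it the *sender-correlated* (SC) model. It has $n(2^{n-1}-1)$ parameters, and node-level feedback both merges simultaneous senders and hides attempts on nodes that are already active. Exploring with single seeds and then committing gives regret $\mathrm{poly}(n)\,T^{2/3}$. The question is whether $\mathrm{poly}(n)\sqrt T$ is still possible.

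| Feedback | Model | Objective | Regret | Reference |
|---|---|---|---|---|
| Edge-level | IC | spread | $\widetilde O(n^3\sqrt T)$ | Wang and Chen (2017) |
| Node-level | LT | spread | $\widetilde O(n^{9/2}\sqrt T)$ | Li et al. (2020) |
| Node-level | IC | spread | $\widetilde O(n^{7/2}\sqrt T/\gamma)$ | Zhang et al. (2022) |
| Node-level | SC | spread | $\widetilde O(n^3\sqrt T)$ | Theorem 1 |
| Edge-level | SC | capped spread | $\widetilde O(n^{5/2}\sqrt T)$ | Theorem 2(a) |
| Node-level | SC | capped spread | no $\mathrm{poly}(n)\,T^{2/3-c}$ | Theorem 2(b) |

*Table 1: Regret against the exact optimum. Earlier results are instantiated with exact oracles.*

**Our contribution.** We prove that node-level feedback gives regret $O(n^3\sqrt{T\ln(2T)})$ under the SC model, and logarithmic regret when the optimum is unique (Theorem 1). Even for IC this improves the bound of Zhang et al. It also removes their assumption on $\gamma$, which they posed as an open problem. The algorithm is not computationally efficient, and we do not claim that the power of $n$ is optimal.

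The main tool is an exact identity that compares the spreads of two SC models. It writes the difference as an average over a random set $R$ whose law does not depend on the seeds. For each $R$, the first-order term is linear in only $n$ unknowns. There are exponentially many sets $R$, so we do not try to learn these unknowns to full accuracy. We estimate their average contribution directly, for all seed sets at once.

Two boundaries show what the theorem relies on.

- *The objective.* For the capped spread, the best exponent of $T$ compatible with polynomial dependence on $n$ is $1/2$ under edge-level feedback and $2/3$ under node-level feedback (Theorem 2).
- *The direction of the correlation.* If the in-edges of a node may be correlated, a known construction rules out polynomial regret even with edge-level feedback (Proposition 1).

**Related work.** Edge-level OIM is studied by Chen et al. (2016), Wang and Chen (2017), and Wen et al. (2017). Node-level feedback was proposed by Vaswani, Lakshmanan, and Schmidt (2015). Besides the two papers above, Yang and Truong (2021) treat a parametric IC model with this feedback. Our starting point is Zhang et al. (2022), from whom we take the idea of preliminary rounds with single seeds.

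Model-free guarantees are known for weaker benchmarks. Vaswani et al. (2017) optimize a pairwise surrogate of the spread. From the reward alone, $\widetilde O(\sqrt T)$ regret against $1-1/e$ times the optimum is attainable in polynomial time for coverage objectives (Pasteris et al. 2024) and for all monotone submodular objectives (Nikolaou and Terzi 2026). We use the richer feedback to compete with the optimum itself.

The SC live-edge graph is the locally dependent random graph of Kuulasmaa (1982), who also compared such graphs through their avoidance probabilities. Dependent edges appear in offline influence maximization in Sadeh, Cohen, and Kaplan (2020) and Chen et al. (2020).

Our algorithm uses several known ideas:

- reverse reachable sets (Borgs et al. 2014);
- doubly robust estimation (Robins, Rotnitzky, and Zhao 1994);
- inverse-covariance weights for combinatorial actions (Swaminathan et al. 2017);
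- optimal design (Kiefer and Wolfowitz 1960);
- policy elimination (Dudík et al. 2011).

Both lower bounds use the parity construction of Simchowitz, Jamieson, and Recht (2016).

## 2 Preliminaries

### 2.1 Notations

Let $V$ be a set of $n\ge2$ nodes. For $B\subseteq V$, let $\mathbf 1_B\in\mathbb R^V$ be its indicator vector, and let $\mathbf 1=\mathbf 1_V$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_M=\sqrt{x^\top Mx}$ for $M\succeq0$. Constants in $O(\cdot)$ are absolute. Throughout,
$$\ell=2n\ln(2T),\qquad \kappa=\lceil 8\ell\rceil .$$

### 2.2 The Sender-Correlated Model

An SC model is a tuple $p=(p_u)_{u\in V}$, where $p_u$ is any distribution on subsets of $V\setminus\{u\}$. Each node draws $X_u\sim p_u$ independently. The edges from $u$ to $X_u$ are called *live*. The IC model is the case in which every $p_u$ is a product distribution.

The cascade from a seed set $S$ starts with $A_{-1}=\emptyset$ and $A_0=S$, and evolves by
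$$P_\tau=A_\tau\setminus A_{\tau-1},\qquad A_{\tau+1}=A_\tau\cup\bigcup_{u\in P_\tau}X_u .$$
At most $n$ of the *generations* $P_\tau$ are nonempty, and sums over $\tau$ range over these. The final active set is $A=A_{n-1}=A_n$. We write $\mathbb E_S$ for expectation over this cascade under the true model $p$.

The *spread* is $\sigma(S,p)=\mathbb E_S|A|$. It is convenient to work with the missed fraction
$$f(S,p)=1-\sigma(S,p)/n .$$

### 2.3 Online Influence Maximization

The learner knows $V$, $T$, and a family $\mathcal S$ of nonempty feasible seed sets that **contains all singletons**. The standard example is the family of nonempty sets of size at most $K$. The learner does not know $p$ or the graph.

In round $t$ it chooses $S_t\in\mathcal S$, and a fresh cascade is generated. Node-level feedback is the sequence $(A_0,\dots,A_{n-1})$. Edge-level feedback also reveals $X_u$ for every $u\in A$. The regret is
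$$\mathrm{Reg}(T)=T\max_{S\in\mathcal S}\sigma(S,p)-\mathbb E\sum_{t=1}^T\sigma(S_t,p).$$

## 3 OIM Algorithm under the SC Model

Algorithm 1 works in phases. Each phase estimates $f$ on all surviving seed sets and discards those that are clearly worse than the best.

> **Algorithm 1: SC-Elimination**
>
> Set $\mathcal S_1=\mathcal S$. For $j=1,2,\dots$, until $T$ rounds have been played:
> 1. If $\mathcal S_j$ has one element, play it in all remaining rounds.
> 2. Let $\hat f=\mathrm{Estimate}(\mathcal S_j,2^{-j})$.
> 3. Let $\mathcal S_{j+1}=\{S\in\mathcal S_j:\hat f(S)\le\min_{S'\in\mathcal S_j}\hat f(S')+2\cdot2^{-j}\}$.

The difficulty lies in the estimation. Seeding $\{u\}$ gives a complete sample of $X_u$, namely $P_1$, but such a round may have large regret. To reach accuracy $\Delta$ with $\sqrt T$ regret, we can afford about $1/\Delta$ of these rounds. The other $1/\Delta^2$ samples must come from surviving seed sets. The estimator has four ingredients.

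*A reference model.* From single seeds we build a rough SC model $q$. For $R\subseteq V$, define the avoidance probabilities
$$z_u(R)=\Pr_{p}[X_u\cap R=\emptyset],\qquad y_u(R)=\Pr_{q}[X_u\cap R=\emptyset].$$
The construction ensures $y_u(R)>0$. Write $z_B=\prod_{u\in B}z_u$ and $y_B=\prod_{u\in B}y_u$. The relative error of $q$ at $R$ is the vector $h(R)\in\mathbb R^V$ with
$$h_u(R)=\frac{z_u(R)}{y_u(R)}-1\quad(u\notin R),\qquad h_u(R)=0\quad(u\in R).$$

*Reverse reachable sets.* Draw a live-edge graph from $q$ and a uniform node $v$. Let $\nu$ be the law of the set of nodes that can reach $v$, including $v$. Define
$$\nu_B(R)=\frac{\nu(R)\,\mathbb I\{R\cap B=\emptyset\}}{y_B(R)},\qquad \Lambda(R)=1+\sum_{u\notin R}\frac1{y_u(R)} .$$
The learner knows these quantities. A large $\Lambda(R)$ means that some nodes rarely avoid $R$.

*Conditioned cascades.* For $S\cap R=\emptyset$, let $\mathbb E^R_S$ denote expectation over the cascade from $S$ in which every $X_u$, $u\notin R$, is drawn from $p_u$ conditioned on avoiding $R$. If $z_u(R)=0$, take $X_u=\emptyset$. For $S\cap R\ne\emptyset$, let $\mathbb E_S^R[\cdot]=0$.

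To any cascade we associate a matrix $G$, and we take its conditioned mean:
$$G=\sum_\tau\frac{\mathbf 1_{P_\tau}\mathbf 1_{P_\tau}^\top}{|P_\tau|},\qquad M_S(R)=\mathbb E^R_S[G].$$
The generations are disjoint, so $G$ is an orthogonal projection and $G\mathbf 1=\mathbf 1_A$.

*An observable correction.* Let $b$ assign a vector $b(R)\in\mathbb R^V$ to each $R$. Let $\bar b_\tau(R)$ be the average of its coordinates over $P_\tau$. From the node-level feedback of one cascade we can compute
$$Z(b)=\sum_\tau\sum_R\nu_{A_\tau}(R)\,\bar b_\tau(R)\Big(\mathbb I\{P_{\tau+1}\cap R=\emptyset\}-y_{P_\tau}(R)\Big).\tag{1}$$
Each bracket compares whether the next generation avoided $R$ with what $q$ predicted.

For a distribution $\pi$ on seed sets, write $M_\pi=\sum_S\pi(S)M_S$, and likewise for estimates $\widehat M_\pi$. We will see that, to first order in $h$,
$$f(S,p)-f(S,q)\approx\sum_R\nu(R)\,\mathbf 1^\top M_Sh,\qquad \mathbb E Z(b)\approx\sum_R\nu(R)\,b^\top M_\pi h,$$
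where in the second expression the seeds are drawn from $\pi$. Thus $b\approx M_\pi^{-1}M_S\mathbf 1$ lets us evaluate $S$ from cascades started at other seed sets.

> **Algorithm 2: Estimate$(\mathcal C,\Delta)$**, for $\mathcal C\subseteq\mathcal S$ and $\Delta\le1/2$
>
> 1. Set $\varepsilon=\Delta/(500n^2)$ and $N=\lceil\ell/\varepsilon\rceil$. Seed each singleton $2N$ times, obtaining two batches of $N$ samples of every $X_u$.
> 2. Let $q_u$ be the mixture of the empirical law of the first batch, with weight $1-\varepsilon$, and the point mass at $\emptyset$, with weight $\varepsilon$. Set
> $$\mathcal R=\{R:\varepsilon\Lambda(R)\le1/64\},\qquad\rho(R)=160\,\varepsilon\Lambda(R).$$
> 3. For $R\in\mathcal R$, let $N_R=\lceil N/(4\Lambda(R))\rceil$. For each $u\notin R$, take the first $N_R$ samples of the second batch that avoid $R$. Combine them, in order, into $N_R$ live-edge graphs on $V\setminus R$. Let $\widehat M_S(R)$ be the average of $G$ over the cascades from $S$ in these graphs. Set it to $0$ if $S\cap R\neq\emptyset$ or there are too few samples.
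> 4. Choose a distribution $\pi$ on $\mathcal C$ that maximizes
> $$\sum_{R\in\mathcal R}\nu(R)\,(\Lambda(R)+n)\ln\det H(R),\qquad H(R)=\widehat M_\pi(R)+\rho(R)I .$$
> 5. For $S\in\mathcal C$, set $b_S(R)=H(R)^{-1}\widehat M_S(R)\mathbf 1$ if $R\in\mathcal R$, and $b_S(R)=0$ otherwise.
> 6. Play $\kappa$ groups of $\lceil256n^3/\Delta^2\rceil$ rounds, drawing the seeds independently from $\pi$.
> 7. For $S\in\mathcal C$, let $\hat f(S)$ be $f(S,q)$ plus the median of the $\kappa$ group averages of $Z(b_S)$. Return $\hat f$.

## 4 Regret Analysis

We omit the argument $R$ when it is clear. For $B$ disjoint from $R$, put
$$L_B=z_B/y_B=\prod_{u\in B}(1+h_u).$$
The first lemma collects the exact relations between $p$ and $q$. Its proof is in Appendix A.

**Lemma 1.** *For every $B\subseteq V$ we have $\sum_R\nu_B(R)=1-|B|/n$. In particular, $\sum_R\nu(R)\Lambda(R)=n$. Moreover, for every seed set $S$ and every $b$,*
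$$f(S,p)-f(S,q)=\sum_R\nu(R)\,\mathbb E^R_S[L_A-1],\tag{2}$$
$$\mathbb E_S[Z(b)]=\sum_R\nu(R)\,\mathbb E^R_S\Big[\sum_\tau\bar b_\tau\,(L_{A_\tau}-L_{A_{\tau-1}})\Big],\tag{3}$$
$$\mathbb E_S[Z(b)^2]\le n\sum_R\nu(R)\,\mathbb E^R_S\Big[\sum_\tau\bar b_\tau^{\,2}\,(L_{A_\tau}+L_{A_{\tau-1}})\Big].\tag{4}$$

The same measure $\nu$ appears for every seed set. This is what allows one design $\pi$ to serve all of them.

The next lemma states what the single seeds provide. Its proof is in Appendix B.

**Lemma 2.** *Suppose $2nN\le T$. With probability at least $1-3/T$ over Step 1, all of the following hold.*

1. *For all disjoint $B,R\subseteq V$, we have $0\le L_B(R)\le3$.*
2. *For all $R\in\mathcal R$, we have $\|h(R)\|_1\le3\sqrt{\varepsilon\Lambda(R)}\le3/8$.*
3. *For all $R\in\mathcal R$, $S\in\mathcal S$ and $x,x'\in\mathbb R^V$,*
$$|x^\top(\widehat M_S-M_S)x'|\le\tfrac12\sqrt\rho\;\|x\|_{M_S+\rho I}\,\|x'\| .\tag{5}$$

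The design controls the size of the weights $b_S$. For $R\in\mathcal R$, let $\lambda_S(R)=\|b_S(R)\|_{H(R)}$.

**Lemma 3.** *For every $S\in\mathcal C$,*
$$\sum_{R\in\mathcal R}\nu\,\lambda_S^2\le2n^2,\qquad\sum_{R\in\mathcal R}\nu\,\Lambda\,\lambda_S\le\sqrt2\,n^2 .$$

*Proof.* Put $w=\nu\cdot(\Lambda+n)$. By Lemma 1, its total mass is at most $2n$. At the maximizer $\pi$, the derivative of the objective toward the point mass at $S$ is nonpositive. Hence
$$\sum_{R\in\mathcal R}w\operatorname{tr}(H^{-1}\widehat M_S)\le\sum_{R\in\mathcal R}w\operatorname{tr}(H^{-1}\widehat M_\pi)\le2n^2 .$$
Since $0\preceq\widehat M_S\preceq I$,
$$\lambda_S^2=\mathbf 1^\top\widehat M_SH^{-1}\widehat M_S\mathbf 1\le(\mathbf 1^\top\widehat M_S\mathbf 1)\,\big\|\widehat M_S^{1/2}H^{-1}\widehat M_S^{1/2}\big\|\le n\operatorname{tr}(H^{-1}\widehat M_S).$$
So $\sum_{R\in\mathcal R}\nu(\Lambda+n)\lambda_S^2\le2n^3$, which gives the first claim. The second follows by Cauchy–Schwarz and $\sum_R\nu\Lambda=n$. ∎

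The errors in Lemma 2 are of order $\sqrt\varepsilon$. The key point is that only their products enter the bias.

**Lemma 4.** *Fix an outcome of Step 1 for which the conclusions of Lemma 2 hold. Let $\mathbb E_\pi$ denote expectation over a fresh cascade with seeds drawn from $\pi$. For every $S\in\mathcal C$,*
$$\big|f(S,q)+\mathbb E_\pi Z(b_S)-f(S,p)\big|\le250\,n^2\varepsilon,\qquad\mathbb E_\pi\big[Z(b_S)^2\big]\le16\,n^3 .$$

*Proof.* Fix $R\in\mathcal R$. Write $b=b_S$, $\lambda=\lambda_S$ and $a=\|h\|_1$.

*Step 1: comparing the matrices.* By Jensen's inequality, (5) also holds with $\pi$ in place of $S$. Taking $x'=x$ and using $\sqrt\rho\,\|x\|\le\|x\|_{M_\pi+\rho I}$ gives
$$M_\pi+\rho I\preceq2H .\tag{6}$$

*Step 2: linearization.* For $B$ disjoint from $R$, we have $|L_B-1|\le e^a-1\le2a$. Adding a node $u\notin B\cup R$ changes $L_B$ by $L_Bh_u$. Adding the nodes of $P_\tau$ one at a time therefore gives
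$$\big|L_{A_\tau}-L_{A_{\tau-1}}-\mathbf 1_{P_\tau}^\top h\big|\le2a\sum_{u\in P_\tau}|h_u| .\tag{7}$$
Summing over $\tau$ and using $\mathbf 1_A=G\mathbf 1$,
$$\big|\mathbb E_S^R[L_A-1]-\mathbf 1^\top M_Sh\big|\le2a^2 .\tag{8}$$
Next, $\sum_\tau\bar b_\tau\mathbf 1_{P_\tau}^\top h=b^\top Gh$ and $\sum_\tau\bar b_\tau^{\,2}\le b^\top Gb$. By (7), Jensen's inequality and (6),
$$\Big|\sum_{S'}\pi(S')\,\mathbb E^R_{S'}\Big[\sum_\tau\bar b_\tau(L_{A_\tau}-L_{A_{\tau-1}})\Big]-b^\top M_\pi h\Big|\le2a^2\|b\|_{M_\pi}\le2\sqrt2\,a^2\lambda .\tag{9}$$

*Step 3: cancellation of the linear terms.* Since $Hb=\widehat M_S\mathbf 1$,
$$b^\top M_\pi h-\mathbf 1^\top M_Sh=b^\top(M_\pi-\widehat M_\pi)h-\rho\,b^\top h+\mathbf 1^\top(\widehat M_S-M_S)h .$$
We bound the three terms in absolute value.

- The first is at most $\sqrt\rho\,\lambda a$, by (5) and (6).
- The second is at most $\sqrt\rho\,\lambda a$, because $H\succeq\rho I$.
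- The third is at most $\sqrt{\rho n}\,a$, by (5) and $\rho\le5/2$.

Now $a^2\le9\varepsilon\Lambda$ and $a\sqrt\rho\le38\varepsilon\Lambda$. Together with (8) and (9), this shows that the contributions of $R$ to (2) and to the $\pi$-average of (3) differ by at most
$$\nu\,\varepsilon\Lambda\,(102\lambda+56\sqrt n).$$

*Step 4: summation.* By Lemmas 1 and 3, the sum of these bounds over $\mathcal R$ is at most $(145+40)n^2\varepsilon$. By Markov's inequality, the sets outside $\mathcal R$ have $\nu$-mass at most $64n\varepsilon$. They contribute nothing to (3). By Lemma 2(1), they contribute at most $128n\varepsilon\le64n^2\varepsilon$ in absolute value to (2). This proves the bias bound.

Finally, $L_B\le e^{3/8}<2$ for $R\in\mathcal R$. By (4), (6) and Lemma 3,
$$\mathbb E_\pi[Z(b)^2]\le4n\sum_{R\in\mathcal R}\nu\|b\|_{M_\pi}^2\le8n\sum_{R\in\mathcal R}\nu\lambda^2\le16n^3 .\qquad∎$$

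**Theorem 1.** *For every SC model on $n$ nodes and every feasible family containing the singletons, Algorithm 1 with node-level feedback satisfies*
$$\mathrm{Reg}(T)=O\big(n^3\sqrt{T\ln(2T)}\big).$$
*If the optimal seed set is unique and its spread exceeds all others by at least $\Gamma>0$, then also $\mathrm{Reg}(T)=O(n^6\ln(2T)/\Gamma)$.*

*Proof.* Consider a call to Estimate that finishes within the horizon, so that $2nN\le T$. On the event of Lemma 2, Lemma 4 bounds the bias by $\Delta/2$.

By Chebyshev's inequality, each group average is within $\Delta/2$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-\kappa/8}\le e^{-\ell}$. A union bound over at most $2^n$ seed sets shows that
$$|\hat f(S)-f(S,p)|\le\Delta\quad\text{for all }S\in\mathcal C\tag{10}$$
with probability at least $1-4/T$. There are $O(\ln(2T))$ phases, so failures contribute $O(n\ln(2T))$ to the regret. Assume from now on that (10) holds in every completed phase.

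Then no optimal set is eliminated, and every set in $\mathcal S_j$ has spread within $8n2^{-j}$ of the optimum. Phase $j$ has two parts:

- $O(n^3\ell2^j)$ singleton rounds, each with regret at most $n$;
- $\Theta(n^3\ell4^j)$ rounds on $\mathcal S_j$, each with regret at most $8n2^{-j}$.

Its regret is therefore $O(n^4\ell2^j)$. If $J$ is the last phase that calls Estimate, the total is $O(n^4\ell2^J)$.

If $J\ge2$, phase $J-1$ was completed, so $4^J=O(T/(n^3\ell))$. The regret is then $O(n^{5/2}\sqrt{\ell T})$. If $J=1$, the regret is at most $n\min\{T,O(n^3\ell)\}$, which obeys the same bound. Substituting $\ell=2n\ln(2T)$ proves the first claim.

For the second claim, only the optimum survives phase $j$ once $4n2^{-j}<\Gamma$. Hence $2^J\le8n/\Gamma$, and the regret is $O(n^5\ell/\Gamma)$. ∎

## 5 Limits of Node-Level Feedback

One might suspect that independent senders and single seeds give $\sqrt T$ regret for any objective. This is true under edge-level feedback. It is false under node-level feedback, even for a monotone submodular reward that differs from $|A|$ on just one outcome. The proofs for this section are in Appendices C and D.

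**Theorem 2.** *Consider the SC model with a known reward $g(A)$ in place of $|A|$.*

*(a) If $g$ takes values in $[0,1]$ and singletons are feasible, edge-level feedback allows regret $O(n^{3/2}\sqrt{T\ln(2T)})$.*

*(b) Let $g(A)=\min\{|A|,n-1\}$, and let the seed budget be $K=n-k$ with $2\le k\le n-2$. For every $T\le\binom{n-1}{k}^3$, every learner with node-level feedback has regret at least $2^{-k-4}T^{2/3}$ on some SC model.*

Taking $k$ to be a large constant and $T=\binom{n-1}k^3$ excludes every bound $\mathrm{poly}(n)\,T^{2/3-c}$ with $c>0$. The exponent $2/3$ is attainable. Seeding each singleton $\lceil T^{2/3}\rceil$ times yields that many independent live-edge graphs, and one can then commit to the empirically best seed set.

The usual generalization of IC is the triggering model (Kempe, Kleinberg, and Tardos 2003). It is the mirror image of the SC model: the *in-edges* of each node have an arbitrary joint law. Theorem 1 has no analogue there. The following statement is essentially the Best-of-$K$ lower bound of Simchowitz, Jamieson, and Recht (2016), phrased for OIM.

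**Proposition 1.** *Under the triggering model with seed budget $1\le K\le n-2$, every learner, even with edge-level feedback, has worst-case regret at least*
$$2^{-K-4}\min\Big\{T,\sqrt{\tbinom{n-1}{K}T}\Big\}.$$

For $K=1$ the instances in the proof are IC models. So the dependence on $T$ in the first bound of Theorem 1 is optimal up to the logarithmic factor.

## 6 Conclusion

When single nodes can be seeded, independence between senders is enough for $\mathrm{poly}(n)\cdot\widetilde O(\sqrt T)$ regret from node-level feedback. Independent edges, a parametric model, a known graph and bounds on the activation probabilities can all be dropped. The guarantee fails for the capped spread and for correlated in-edges.

Three questions remain open. The first is the optimal power of $n$. The second is whether the SC model admits a polynomial-time $\sqrt T$-regret algorithm given an offline oracle. The third is what happens when some nodes cannot be seeded, since our reference model is built from single seeds.

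## References

Borgs, C.; Brautbar, M.; Chayes, J.; and Lucier, B. 2014. Maximizing social influence in nearly optimal time. *SODA*.

Chen, L.; Padmanabhan, D.; Lim, C. C.; and Natarajan, K. 2020. Correlation robust influence maximization. *NeurIPS*.

Chen, W.; Wang, Y.; Yuan, Y.; and Wang, Q. 2016. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *JMLR* 17.

Dudík, M.; Hsu, D.; Kale, S.; Karampatziakis, N.; Langford, J.; Reyzin, L.; and Zhang, T. 2011. Efficient optimal learning for contextual bandits. *UAI*.

Kempe, D.; Kleinberg, J.; and Tardos, É. 2003. Maximizing the spread of influence through a social network. *KDD*.

Kiefer, J.; and Wolfowitz, J. 1960. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.

Kuulasmaa, K. 1982. The spatial general epidemic and locally dependent random graphs. *Journal of Applied Probability* 19.

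Li, S.; Kong, F.; Tang, K.; Li, Q.; and Chen, W. 2020. Online influence maximization under linear threshold model. *NeurIPS*.

Nikolaou, I.; and Terzi, E. 2026. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.

Pasteris, S.; Rumi, A.; Vitale, F.; and Cesa-Bianchi, N. 2024. Sum-max submodular bandits. *AISTATS*.

Robins, J. M.; Rotnitzky, A.; and Zhao, L. P. 1994. Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.

Sadeh, G.; Cohen, E.; and Kaplan, H. 2020. Sample complexity bounds for influence maximization. *ITCS*.

Simchowitz, M.; Jamieson, K.; and Recht, B. 2016. Best-of-K bandits. *COLT*. arXiv:1603.02752.

Swaminathan, A.; Krishnamurthy, A.; Agarwal, A.; Dudík, M.; Langford, J.; Jose, D.; and Zitouni, I. 2017. Off-policy evaluation for slate recommendation. *NIPS*.

Vaswani, S.; Kveton, B.; Wen, Z.; Ghavamzadeh, M.; Lakshmanan, L. V. S.; and Schmidt, M. 2017. Model-independent online learning for influence maximization. *ICML*.

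Vaswani, S.; Lakshmanan, L. V. S.; and Schmidt, M. 2015. Influence maximization with bandits. arXiv:1503.00024.

Wang, Q.; and Chen, W. 2017. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NIPS*.

Wen, Z.; Kveton, B.; Valko, M.; and Vaswani, S. 2017. Online influence maximization under independent cascade model with semi-bandit feedback. *NIPS*.

Yang, S.; and Truong, V.-A. 2021. Online learning of independent cascade models with node-level feedback. arXiv:2109.02519.

Zhang, Z.; Chen, W.; Sun, X.; and Zhang, J. 2022. Online influence maximization under the independent cascade model with node-level feedback. arXiv:2109.06077 (corrected version of an AAAI 2022 paper).

## Appendix

### A Proof of Lemma 1

**The measures $\nu_B$.** Draw a graph from $q$ and a uniform node $v$. Let $c(R)$ be the probability that $v\in R$ and every node of $R$ reaches $v$ by a live path inside $R$. This event depends only on $v$ and $(X_u)_{u\in R}$.

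Let $R\cap B=\emptyset$, and delete $B$ from the graph. Consider the event that $v\notin B$ and that the remaining nodes which reach $v$ are exactly those of $R$. It occurs if and only if the event defining $c(R)$ occurs and every $u\notin R\cup B$ avoids $R$. By independence, its probability is
$$c(R)\,y_{V\setminus(R\cup B)}(R).$$
For $B=\emptyset$ this is $\nu(R)$, so in general it is $\nu_B(R)$. Summing over $R$ gives $\Pr[v\notin B]=1-|B|/n$. Taking $B=\{u\}$ for each $u$ gives $\sum_R\nu\Lambda=1+n(1-1/n)=n$.

**A change of measure.** For any function $F$ of $(A_0,\dots,A_\tau)$,
$$\mathbb E_S\big[\mathbb I\{A_\tau\cap R=\emptyset\}\,F\big]=\mathbb E^R_S\big[z_{A_{\tau-1}}(R)\,F\big].\tag{11}$$
Both sides vanish if $S$ meets $R$. Otherwise, fix a trajectory $(B_0,\dots,B_\tau)$ with $B_\tau\cap R=\emptyset$.

The event that the cascade follows this trajectory depends only on $(X_u)_{u\in B_{\tau-1}}$. It forces each of these sets to lie in $B_\tau$, and hence to avoid $R$. Its probability is therefore $z_{B_{\tau-1}}(R)$ times its probability in the conditioned cascade. Summing over trajectories proves (11).

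**Proof of (2).** Apply the first part with $B=A$, and then (11) with $\tau=n$:
$$f(S,p)=\mathbb E_S\sum_R\nu_A(R)=\sum_R\nu(R)\,\mathbb E_S\Big[\frac{\mathbb I\{A\cap R=\emptyset\}}{y_A}\Big]=\sum_R\nu(R)\,\mathbb E_S^R[L_A].$$
By the definition of $\nu$,
$$f(S,q)=\sum_R\nu(R)\,\mathbb I\{S\cap R=\emptyset\}=\sum_R\nu(R)\,\mathbb E^R_S[1].$$
Subtracting gives (2).

**Proof of (3).** Given $(A_0,\dots,A_\tau)$, the sets $X_u$ with $u\in P_\tau$ are independent and have their original laws. If $A_\tau\cap R=\emptyset$, then $P_{\tau+1}$ avoids $R$ exactly when all these sets do. So the bracket in (1) has conditional mean $z_{P_\tau}-y_{P_\tau}$. Now apply (11) and the identity
$$\frac{z_{A_{\tau-1}}\,(z_{P_\tau}\pm y_{P_\tau})}{y_{A_\tau}}=L_{A_\tau}\pm L_{A_{\tau-1}}\tag{12}$$
with the minus sign.

**Proof of (4).** The weights $\nu_{A_\tau}(R)$ in (1) have total mass at most $n$. By Cauchy–Schwarz,
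$$Z(b)^2\le n\sum_\tau\sum_R\nu_{A_\tau}(R)\,\bar b_\tau^{\,2}\big(\mathbb I\{P_{\tau+1}\cap R=\emptyset\}-y_{P_\tau}\big)^2 .$$
When $A_\tau\cap R=\emptyset$, the squared bracket has conditional mean at most $z_{P_\tau}+y_{P_\tau}$. Apply (11), and (12) with the plus sign. ∎

### B Proof of Lemma 2

**The first batch.** Let $\hat z_u(R)$ be the fraction of first-batch samples of $X_u$ that avoid $R$. Then
$$y_u=(1-\varepsilon)\hat z_u+\varepsilon\ge\hat z_u .$$
Put $d_u=|\sqrt{z_u}-\sqrt{\hat z_u}|$.

Each of the $N+1$ possible values $s$ of $\hat z_u$ has probability at most $e^{-N\,\mathrm{kl}(s\|z_u)}$, where $\mathrm{kl}$ is the binary relative entropy. Also, $\mathrm{kl}(s\|z)\ge(\sqrt s-\sqrt z)^2$. Hence $\mathbb E\,e^{Nd_u^2}\le N+1\le T$.

Different nodes are sampled independently. By Markov's inequality and a union bound,
$$\sum_{u\notin R}d_u(R)^2\le\varepsilon\quad\text{for all }R,\tag{13}$$
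except with probability $2^nT^ne^{-\ell}\le1/T$. Fix a first batch that satisfies (13).

*Claim 1.* By Cauchy–Schwarz,
$$z_u\le(\sqrt{\hat z_u}+d_u)^2\le(\hat z_u+\varepsilon)\Big(1+\frac{d_u^2}\varepsilon\Big)\le\frac{y_u}{1-\varepsilon}\,e^{d_u^2/\varepsilon}.$$
Thus $L_B\le e(1-\varepsilon)^{-n}\le3$, because $n\varepsilon\le1/1000$.

*Claim 2.* We have
$$|z_u-y_u|\le2d_u\sqrt{\hat z_u}+d_u^2+\varepsilon\le2d_u\sqrt{y_u}+2\varepsilon .$$
Divide by $y_u$ and sum over $u\notin R$. Cauchy–Schwarz and (13) give $\|h\|_1\le2\sqrt{\varepsilon\Lambda}+2\varepsilon\Lambda$. On $\mathcal R$ this is at most $3\sqrt{\varepsilon\Lambda}\le3/8$.

**The second batch.** Fix $R\in\mathcal R$ and $u\notin R$. Claim 2 gives $z_u\ge y_u/2\ge1/(2\Lambda)$. By the Chernoff bound, fewer than $N_R$ samples of $X_u$ avoid $R$ with probability at most $e^{-N/(16\Lambda)}\le e^{-4\ell}$. The union over $u$ and $R$ has probability at most $1/T$.

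For the analysis, extend the second batch indefinitely. The first $N_R$ samples of each node that avoid $R$ then form $N_R$ independent conditioned graphs. Outside the failure event just bounded, these are the graphs that the algorithm uses.

*Claim 3.* If $S$ meets $R$, both matrices are zero. Otherwise, let $W=(M_S+\rho I)^{-1/2}$. For unit vectors $x,x'$, consider $\xi=x^\top WGx'$ in one conditioned cascade. Since $G$ is an orthogonal projection,
$$|\xi|\le\rho^{-1/2},\qquad\mathbb E\,\xi^2\le\mathbb E\|GWx\|^2=x^\top WM_SWx\le1 .$$
Bernstein's inequality and $N_R\,\rho\ge40\ell$ give
$$\Pr\Big[|x^\top W(\widehat M_S-M_S)x'|>\tfrac14\sqrt\rho\Big]\le2\exp\Big(-\frac{N_R\,\rho/16}{2+1/3}\Big)\le2e^{-\ell}.$$

The unit sphere has a $1/4$-net of size at most $9^n$. The norm of a matrix is at most twice the largest absolute value of its bilinear form on that net. A union bound over pairs of net points, $R$ and $S$ therefore gives
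$$\|W(\widehat M_S-M_S)\|\le\tfrac12\sqrt\rho\quad\text{for all }R\in\mathcal R,\ S\in\mathcal S,$$
except with probability $2\cdot324^ne^{-\ell}$. This probability is at most $1/T$, since $T\ge2nN\ge324$. The displayed inequality is (5). ∎

### C Proof of Theorem 2(a)

Use Algorithm 1 with the loss $1-\mathbb E_S\,g(A)$, and replace Estimate$(\mathcal C,\Delta)$ by the following procedure. Let $\alpha_u(S)$ be the probability that $u$ is activated from $S$.

First, seed each singleton $\lceil8\ell/\Delta\rceil$ times and combine the samples into independent live-edge graphs. Let $\hat\alpha_u(S)$ be the empirical activation frequencies in these graphs. By Chernoff bounds, with probability at least $1-1/T$, for all $u$ and $S$,
$$\alpha_u(S)\le2\hat\alpha_u(S)+\Delta,\qquad\hat\alpha_u(S)\le2\alpha_u(S)+\Delta .$$
Choose $S^u\in\mathcal C$ that maximizes $\hat\alpha_u$. Then $\alpha_u(S)\le4\alpha_u(S^u)+3\Delta$ for all $S\in\mathcal C$.

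Next, run $\kappa$ independent trials. In each trial and for each $u$, play $\{u\}$ for $m_1=\lceil28n/\Delta\rceil$ rounds and $S^u$ for $m_2=\lceil28n/\Delta^2\rceil$ rounds. In these rounds, record $X_u$ whenever $u$ is active. This gives
$$N_u=m_1+\mathrm{Bin}(m_2,\alpha_u(S^u))$$
samples. Whether $u$ is activated does not depend on $X_u$. So, given the counts, all recorded samples are independent and have the correct laws.

Estimate $\mathbb E_S\,g(A)$ by its value under the product of the empirical laws. This estimate is unbiased given the counts. Let $g(A)=\sum_{U\subseteq V}g_U$ be the orthogonal (Hoeffding) decomposition in the independent variables $(X_u)$. The conditional variance of the estimate is
$$\sum_{U\ne\emptyset}\frac{\mathbb E\,g_U^2}{\prod_{u\in U}N_u}\le\sum_u\frac{\mathbb E\operatorname{Var}\big(g(A)\mid(X_w)_{w\ne u}\big)}{N_u}\le\sum_u\frac{\alpha_u(S)}{N_u}.$$
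The last step holds because $X_u$ affects $A$ only when $u$ is active.

We have $1/N_u\le1/m_1$ and $\alpha_u(S^u)\,\mathbb E[1/N_u]\le1/m_2$. The variance is therefore at most
$$n\Big(\frac4{m_2}+\frac{3\Delta}{m_1}\Big)\le\frac{\Delta^2}4 .$$
As in Theorem 1, the median over the trials is within $\Delta$ of the truth for all $S\in\mathcal C$, except with probability $1/T$.

Phase $j$ has $O(n^2\ell2^j)$ singleton rounds and $\Theta(n^2\ell4^j)$ rounds on surviving sets. Its regret is $O(n^2\ell2^j)$. Summing as in Theorem 1 gives $O(n\sqrt{\ell T})$. ∎

### D Proofs of Theorem 2(b) and Proposition 1

Both constructions use a hub and $n-1$ leaves. Let $X$ be a random set of leaves. Under the null law $\mathbb P_0$, the set $X$ is uniform. For a $k$-set $J$ of leaves and $0<\eta\le1/2$, the law $\mathbb P_J$ has density $1\pm\eta(-1)^{|X\cap J|}$ with respect to $\mathbb P_0$. The sign is fixed in each proof below. Put $D=\binom{n-1}k\ge2$.

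An observation $X\cap I$ has the same distribution under both laws unless $J\subseteq I$. In that case, the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_J$ for this observation is $-\frac12\ln(1-\eta^2)\le\eta^2$.

Let $T_J$ count the rounds with $I=J$, and let $T_+$ count those with $|I|>k$. Choose $J$ with $\mathbb E_0T_J\le T/D$. The chain rule and Pinsker's inequality give
$$\frac{\mathbb E_JT_J}T\le\frac12+\eta\sqrt{\frac{T/D+\mathbb E_0T_+}2}.\tag{14}$$

**Proof of Theorem 2(b).** The hub activates $X$, and the leaves activate nobody. This is an SC model. Choose the sign so that
$$\mathbb P_J[I\subseteq X]=2^{-|I|}\big(1-\eta\,\mathbb I\{J\subseteq I\}\big).$$

If the hub is not seeded, the reward is at most $n-k$ and nothing is observed; we then set $I=\emptyset$. If the hub is seeded, let $I$ be the set of unseeded leaves, so $|I|\ge k$. Node-level feedback reveals exactly $X\cap I$. Since $k\ge2$, each leaf lies in $X$ with probability $1/2$, and the expected reward is
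$$n-\frac{|I|}2-2^{-|I|}\big(1-\eta\,\mathbb I\{J\subseteq I\}\big).$$
Under $\mathbb P_0$, every round with $|I|>k$ has regret at least $1/4$. Under $\mathbb P_J$, every round with $I\ne J$ has regret at least $2^{-k}\eta$.

Set $\eta=T^{-1/3}/4$. If $\mathbb E_0T_+\ge T^{2/3}$, the regret under $\mathbb P_0$ is at least $T^{2/3}/4$. Otherwise, since $T/D\le T^{2/3}$, inequality (14) gives $\mathbb E_JT_J\le3T/4$. The regret under $\mathbb P_J$ is then at least $2^{-k}\eta T/4=2^{-k-4}T^{2/3}$. ∎

**Proof of Proposition 1.** Take $k=K$, and let $X$ be the set of leaves with a live edge into the hub. This is a triggering model. If $I$ is the set of seeded leaves, edge-level feedback reveals $X\cap I$, and $T_+=0$.

Choose the sign so that $\mathbb P_J[X\cap J=\emptyset]=2^{-K}(1-\eta)$. Then $J$ is optimal, and every other seed set has regret at least $2^{-K}\eta$.

With $\eta=\frac12\min\{1,\sqrt{D/T}\}$, inequality (14) gives $\mathbb E_JT_J\le7T/8$. The regret is at least $2^{-K}\eta T/8$, which is the stated bound. ∎
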